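# A CONVEXITY DICHOTOMY FOR INDIVIDUAL CHANCE CONSTRAINTS UNDER MEAN AND SUPERLINEAR MOMENTS INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the moments information under which an individual distributionally robust chance constraint is convex for all moment values. The information consists of a support, the mean and finitely many further moments, with values in a convex compact set satisfying a Slater condition. We assume that the support is not contained in a line, and that it is bounded or the moments control a function of superlinear growth. Consider the superlinear functions whose expectations are controlled. If none of them, after taking its lower semicontinuous hull, is minimized exactly on a disconnected subset of a line, then every linear chance constraint equals its worst case CVaR approximation and has an explicit convex form. Otherwise, at every risk level, some linear chance constraint is nonconvex for a relatively open set of moment values, and systems of such constraints are strongly NP-hard. Thus convexity for all moment values at one risk level forces the exactness of CVaR at all levels. We also obtain the corresponding characterization for constraints that are concave functions of $r$ linear forms of the uncertainty. The examples include new convex models and a complete list of the closed supports that can be combined with exact second order moments.

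## 1. Introduction.

A chance constraint asks that an uncertain inequality hold with probability at least $1-\varepsilon$. If only the support and some moments of the data are available, one asks this of every compatible distribution and obtains a distributionally robust chance constrained problem (DRCCP); see [11] for a survey. Much of the appeal of this model is computational. An ordinary chance constraint is usually nonconvex, whereas its robust version is sometimes convex.

The information that produces this effect has been identified one model at a time. El Ghaoui et al. [7] and Calafiore and El Ghaoui [5] obtained a second order cone form from the mean and covariance. For the same information, Zymler et al. [23] proved that the worst case conditional value-at-risk (CVaR) approximation is exact for concave or quadratic constraint functions, and Yang and Xu [22] studied further nonlinear constraints. Hanasusanto et al. [8] and Xie and Ahmed [21] gave convex reformulations of a single constraint under convex supports and convex moment constraints. Pesenti et al. [15] related worst case distortion risks to their concave envelopes through a closedness property of the set of loss distributions. Recently, Madani et al. [12] treated complex random vectors.

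On the negative side, Bertsimas and Popescu [4] showed that several optimal probability bounds are NP-hard to compute. Hanasusanto et al. [9] located the limits of tractability for joint constraints under mean and dispersion information. These results concern particular models, and we are not aware of a necessary and sufficient condition on general moment functions for a single constraint to be convex.

Ding, Huang and Xiao [6] asked whether a DRCCP has an equivalent convex form when the moment values range over arbitrary convex compact sets. They considered the mean together with the covariance, with the probabilities of confidence sets as in [20], or with a support. They left nonlinear constraints open in the first two cases. Their work leads to the following question: for which supports and moment functions is the answer positive, whatever the convex compact set?

We answer this question when the mean is part of the information, the support is not contained in a line, and the support is bounded or a superlinear moment is controlled. The answer depends only on the sets of minimizers of the controlled superlinear functions, which we call wells. Linear chance constraints are convex for all Slater-regular data if and only if no well is a disconnected subset of a line. In that case they coincide with their CVaR approximations. In the other case convexity fails at every risk level, however small, for an open set of data. Hence, under our assumptions, exactness of CVaR is the only way in which a type of moments information can guarantee convexity. No continuity of the moment functions is needed.

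The criterion gives convex models outside the scope of [8, 21], such as exact Hermitian second order moments on a complex ball. It shows that exact real second order moments can be combined with a closed support only if that support is an affine subspace or half of one. It also shows that the convex program in [6, Theorem 3.1] for confidence sets is a safe approximation but not, in general, an equivalent form.

The paper is arranged as follows. Section 2 introduces the criterion and derives the convex program. Section 3 proves the converse, which is the main step, and gives the complexity result and an application to the value-at-risk. Section 4 treats nonlinear constraints, including the two cases left open in [6]. Section 5 concludes.

## 2. DRCCP under general moments information: the convex case.

We study the problem

$$
\min\ c^Tx\quad\text{s.t.}\quad \inf_{\mathbb P\in\mathcal P(\mathcal U)}\mathbb P\big(w_0(x)+w(x)^T\xi\le 0\big)\ge 1-\varepsilon,\quad x\in\chi, \tag{1}
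$$

where $\varepsilon\in(0,1)$, the set $\chi\subset\mathbb R^n$ is convex, and $w_0,w$ are affine.

Let $\mathcal X\subset\mathbb R^k$ be a nonempty Borel set, $\phi:\mathcal X\to\mathbb R^m$ a Borel map and $C\subset\mathbb R^m$ a convex cone containing $0$. Put $\Phi(\xi)=(\xi,\phi(\xi))$. For $\mathcal U\subset\mathbb R^{k+m}$ define

$$
\mathcal P(\mathcal U)=\big\{\mathbb P:\ \mathbb P(\xi\in\mathcal X)=1,\ \ \mathbb E_{\mathbb P}[\Phi]+(0,v)\in\mathcal U\ \text{ for some }v\in C\big\},
$$

where $\Phi$ is required to be integrable. If $C=\{0\}$, the moments lie in $\mathcal U$. If $C$ is an orthant or the semidefinite cone, $\mathbb E_{\mathbb P}[\phi]$ is bounded on one side only. We call $(\mathcal X,\phi,C)$ the *information structure*. It describes the type of information, while $\mathcal U$ contains the data. Set

$$
S=\Phi(\mathcal X)+(\{0\}\times C),\qquad K=\operatorname{cl}\operatorname{conv}S,
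$$

and let $\pi$ be the projection of $\mathbb R^{k+m}$ onto $\mathbb R^k$. If $y\in\operatorname{conv}S$, and in particular if $y\in\operatorname{ri}K$, then $\mathcal P(\{y\})$ contains a finitely supported distribution. We call $\mathcal U$ *admissible* if it is convex and compact and satisfies the Slater condition $\operatorname{ri}\mathcal U\cap\operatorname{ri}K\ne\emptyset$.

The functions whose expectations are controlled form the convex cone

$$
\mathcal F=\big\{f(\xi)=\alpha+\beta^T\xi+\gamma^T\phi(\xi):\ \gamma^Tv\ge0\ \ \forall v\in C\big\},
$$

where $f=+\infty$ outside $\mathcal X$. We regard $f$ as given with its coefficients and write $\hat f(z,v)=\alpha+\beta^Tz+\gamma^Tv$. Then $\inf_K\hat f=\inf f$, and $\mathbb E_{\mathbb P}[f]\le\hat f(y)$ for $\mathbb P\in\mathcal P(\{y\})$. A function $f$ is *superlinear* if $f-M\|\cdot\|$ is bounded below for every $M$. We use two assumptions.

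**(C1)** $\mathcal X$ is not contained in a line.

**(C2)** $\mathcal F$ contains a superlinear function.

Condition (C2) holds if $\mathcal X$ is bounded, or if a moment $\mathbb E\|\xi\|^p$ with $p>1$ is bounded above. Under (C2) we fix a superlinear $f_*\in\mathcal F$ with $f_*\ge1+\|\cdot\|$.

Let $\bar f$ be the lower semicontinuous (lsc) hull of $f$. The *well* of a superlinear $f\in\mathcal F$ is the nonempty compact set $W(f)=\operatorname{argmin}\bar f$. The dimension of a set means that of its affine hull. For $1\le r\le k$ we consider the following condition.

**(W$_r$)** Every well of dimension at most $r$ is convex.

In particular, (W$_1$) says that no well is a disconnected subset of a line.

For a proper lsc superlinear function $h$ and an affine map $T$, put $(Th)(t)=\min\{h(\xi):T\xi=t\}$. By compactness of the sublevel sets, $Th$ is proper, lsc and superlinear, the minimum is attained when it is finite, and $\operatorname{argmin}Th=T(\operatorname{argmin}h)$.

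**Lemma 2.1.** *Condition (W$_r$) holds if and only if $L\bar f$ is convex for every superlinear $f\in\mathcal F$ and every linear map $L:\mathbb R^k\to\mathbb R^r$.*

*Proof.* If these functions are convex and $\dim W(f)\le r$, choose $L$ injective on $\operatorname{aff}W(f)$. Then $LW(f)=\operatorname{argmin}L\bar f$ is convex, and so is $W(f)$.

For the converse, we first show that a proper lsc superlinear function $h$ is convex whenever all the sets $\operatorname{argmin}_t\{h(t)-a^Tt\}$ are convex. By [19, Corollary 3.47], its convex hull $h^c$ is lsc, and each finite value $h^c(t)$ is attained as a convex combination of values of $h$. Let $t\in\operatorname{ri}\operatorname{dom}h^c$ and $a\in\partial h^c(t)$. The points in that combination minimize $h-a^T(\cdot)$. Hence so does $t$, and $h(t)=h^c(t)$. Any other point of $\operatorname{dom}h^c$ can be approached along a segment from the relative interior. Since $h^c$ is continuous along the segment and $h$ is lsc, equality holds there too.

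Now assume (W$_r$), and let $L$ have rank $j\le r$. The case $j=0$ is trivial, and the case $j=k$ follows from the preceding paragraph. Otherwise choose coordinates $\xi=(t,s)\in\mathbb R^j\times\mathbb R^{k-j}$ in which $L\xi$ is identified with $t$.

The conjugate $\bar f^*$ is a finite convex function, and the well of $f-a^Tt-b^Ts$ is contained in $\partial\bar f^*(a,b)$. For a finite convex function on $\mathbb R^k$, the points where the subdifferential has dimension at least $j+1$ form a set of Hausdorff dimension at most $k-j-1$ [1]. The projection of this set onto the $b$-coordinates is Lebesgue null. Thus, for almost every $b$ and all $a$, the well of $f-a^Tt-b^Ts$ has dimension at most $j$ and is convex. By the preceding paragraph,

$$
h_b(t)=\min_s\{\bar f(t,s)-b^Ts\}
$$

is convex for almost every $b$. For fixed $t$, the map $b\mapsto h_b(t)$ is either identically $+\infty$ or finite and concave, hence continuous. Therefore $h_0=L\bar f$ is a pointwise limit of convex functions. $\square$

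We write $\delta^*(\cdot|A)$ for the support function of $A$ and $g_*(w)=\inf_\xi\{w^T\xi-g(\xi)\}$ for the concave conjugate of $g$. Recall that $\operatorname{CVaR}^{\mathbb P}_\varepsilon(Y)=\min_s\{s+\varepsilon^{-1}\mathbb E_{\mathbb P}[(Y-s)_+]\}$. Define

$$
Z=\{\pi q:\ q,q'\in K,\ \varepsilon q+(1-\varepsilon)q'\in\mathcal U\},
$$

$$
\Psi(w,\beta)=\delta^*(\beta|\mathcal U)+\delta^*\big((w,0)-\varepsilon\beta\,\big|K\big)+(1-\varepsilon)\,\delta^*(-\beta|K).
$$

**Lemma 2.2.** *Suppose (C2) and (W$_r$) hold and $\mathcal U$ is admissible. Let $g(\xi)=G(L\xi)$, where $L:\mathbb R^k\to\mathbb R^r$ is linear and $G:\mathbb R^r\to\mathbb R$ is concave. The following statements are equivalent:*

(a) *$\mathbb P(g>0)\le\varepsilon$ for all $\mathbb P\in\mathcal P(\mathcal U)$;*

(b) *$\operatorname{CVaR}^{\mathbb P}_\varepsilon(g)\le0$ for all $\mathbb P\in\mathcal P(\mathcal U)$;*

(c) *$g\le0$ on $Z$;*

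(d) *$\Psi(w,\beta)-g_*(w)\le0$ for some $w\in\mathbb R^k$ and $\beta\in\mathbb R^{k+m}$.*

*Proof.* (c)$\Rightarrow$(b). Let $y=\mathbb E_{\mathbb P}[\Phi]+(0,v)\in\mathcal U$ with $v\in C$. The CVaR is the mean of the upper $\varepsilon$-tail [18], so it equals $\mathbb E_{\mathbb P}[\varrho g]$ for a weight $0\le\varrho\le1/\varepsilon$ of mean one. The points

$$
q=\mathbb E_{\mathbb P}[\varrho\Phi]+(0,v),\qquad q'=(1-\varepsilon)^{-1}\mathbb E_{\mathbb P}[(1-\varepsilon\varrho)\Phi]+(0,v)
$$

belong to $K$ and satisfy $\varepsilon q+(1-\varepsilon)q'=y$. Jensen's inequality gives $\mathbb E_{\mathbb P}[\varrho g]\le g(\pi q)\le0$.

(b)$\Rightarrow$(a). If $\mathbb P(g>0)>\varepsilon$, the upper $\varepsilon$-tail has positive mean.

(a)$\Rightarrow$(c). Suppose that $q,q'\in K$, $y=\varepsilon q+(1-\varepsilon)q'\in\mathcal U$ and $g(\pi q)>0$. After moving $q$ and $q'$ slightly towards a point of $\mathcal U\cap\operatorname{ri}K$, we may assume $q'\in\operatorname{ri}K$. Then $y\in\theta q+(1-\theta)\operatorname{ri}K$ for some $\theta\in(\varepsilon,1)$. Let $A$ be the open set $\{g>0\}$. We claim that

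$$
\inf_A f\le\hat f(q)\quad\text{for every }f\in\mathcal F\text{ that is bounded below.} \tag{2}
$$

For $\omega>0$ the function $f_\omega=f+\omega f_*$ is superlinear, so $h=L\bar f_\omega$ is convex by Lemma 2.1. The set $\{s:h(L\pi s)\le\hat f_\omega(s)\}$ is closed and convex and contains $S$, so it contains $q$. Hence there is $\xi$ with $L\xi=L\pi q$ and $\bar f_\omega(\xi)\le\hat f_\omega(q)$. This point lies in the open set $A$, and therefore $\inf_Af\le\inf_A f_\omega\le\hat f_\omega(q)$. Letting $\omega\downarrow0$ proves (2). The choice $f=0$ on $\mathcal X$ shows that $A\cap\mathcal X\neq\emptyset$.

Put $Y=\theta\operatorname{conv}(S\cap\pi^{-1}A)+(1-\theta)\operatorname{conv}S$. An affine function bounded below on $Y$ is bounded below on $S$. It is therefore of the form $\hat f$ with $f\in\mathcal F$ bounded below. By (2),

$$
\inf_Y\hat f=\theta\inf_Af+(1-\theta)\inf f\le\hat f\big(\theta q+(1-\theta)s\big)\qquad\forall s\in K.
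$$

The separation theorem gives $\theta q+(1-\theta)K\subset\operatorname{cl}Y$. Thus $\operatorname{cl}Y$ contains a neighborhood of $y$ in $\operatorname{aff}K$, and $y\in\operatorname{ri}\operatorname{cl}Y\subset Y$. Consequently some finitely supported $\mathbb P\in\mathcal P(\{y\})$ has $\mathbb P(A)\ge\theta>\varepsilon$, and (a) fails.

(c)$\Leftrightarrow$(d). The set $Z$ is nonempty and convex. It is bounded, since $\hat f_*\ge\|\pi(\cdot)\|$ on $K$ and $\mathcal U$ is compact. Fenchel's duality theorem [17, Theorem 31.1 and Corollary 31.2.1] yields

$$
\sup_Zg=\min_w\{\delta^*(w|Z)-g_*(w)\},\qquad\delta^*(w|Z)=\min_\beta\Psi(w,\beta).
$$

The first identity holds because $g$ is finite, and the second because $\mathcal U$ is admissible. $\square$

Taking $r=1$ and $g$ affine gives the first half of the dichotomy.

**Theorem 2.3.** *Suppose (C2) and (W$_1$) hold. For every $\varepsilon\in(0,1)$ and every admissible $\mathcal U$, DRCCP (1) is equivalent to its worst case CVaR approximation and to the convex program*

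$$
\min_{x,\beta}\ c^Tx\quad\text{s.t.}\quad w_0(x)+\Psi(w(x),\beta)\le0,\quad x\in\chi. \tag{3}
$$

**Remark 2.1.** The passage from CVaR to an uncertainty set follows [14], and the use of conjugates follows [3]. The new implication is (a)$\Rightarrow$(c) under (W$_r$) alone. For $r=1$, Lemma 2.1 is a hidden convexity property of the pair $(w^T\xi,f(\xi))$, of the kind that underlies the S-lemma [16].

### 2.1. Examples.

The first example recovers known results. In the other two, $\mathcal F$ contains nonconvex superlinear functions.

**Example 2.1.** If all superlinear functions in $\mathcal F$ are convex, then (W$_k$) holds. This covers a convex compact support with mean information, the first and second order moments on $\mathbb R^k$, and upper bounds on convex moments over a convex support [6, 8, 21, 23].

**Example 2.2.** Let $\mathcal X$ be the unit ball of $\mathbb C^l$, $\phi(\xi)=\xi\xi^H$ and $C=\{0\}$. Suppose a well contains two points. The complex line through them meets $\mathcal X$ in a disc, on which $f$ has the form $\gamma|\zeta|^2+\operatorname{Re}(\bar b\zeta)+\alpha$ with $|\zeta|\le1$. This function has a unique minimizer unless $b=0$ and $\gamma\le0$. So the well contains a circle, and (W$_1$) holds.

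Here $K=\{(z,M):M\succeq zz^H,\ \operatorname{tr}M\le1\}$. Indeed, such a pair is obtained by mixing two-point distributions on the chords through $z$ in the eigendirections of $M-zz^H$. For a known mean $\mu$ and Hermitian covariance $\Sigma\succ0$ with $\|\mu\|^2+\operatorname{tr}\Sigma<1$, eliminating $q'$ and the matrix part of $q$ gives

$$
Z=\big\{z:\ \|z\|\le1,\ \ \|\mu-\varepsilon z\|\le1-\varepsilon,\ \ \varepsilon(z-\mu)^H\Sigma^{-1}(z-\mu)\le1-\varepsilon\big\}.
$$

The linear chance constraint is therefore second order cone representable. Example 3.1 shows that the real analogue is not always convex.

**Example 2.3.** Let $\mathcal X=\mathbb R^k$ with $k\ge2$, $\phi(\xi)=(\|\xi\|^2,\|\xi\|^4)$ and $C=\{0\}$. Consider a superlinear $f=\gamma_2\|\xi\|^4+\gamma_1\|\xi\|^2+\beta^T\xi+\alpha$. If $\beta\ne0$, its minimizers lie on the ray through $-\beta$, where the derivative $4\gamma_2s^3+2\gamma_1s-\|\beta\|$ has exactly one positive root. If $\beta=0$, the well is a point or a sphere. Thus (W$_{k-1}$) holds, and Theorem 2.3 applies to two-sided bounds on these moments.

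## 3. DRCCP under general moments information: the nonconvex case.

We now show that the failure of (W$_1$) destroys convexity at every risk level. Write $[z]$ for the unit mass at $z$.

Let $h:\mathbb R^r\to[0,+\infty]$ be proper, lsc and superlinear. If a closed set $D$ does not meet $\{h=0\}$, then $\inf_Dh/(1+\|\cdot\|)>0$. Hence, for every affine function $A$ and every number $\kappa$,

$$
A+\lambda h\ge\kappa\ \text{ on }D\quad\text{for all large }\lambda. \tag{4}
$$

A *certificate* for a function $g$ is a function $F=A+\lambda h$, with $A$ affine and $\lambda>0$, such that $F\ge0$ everywhere and $F\ge1$ on $\{g>0\}$. An *$\varepsilon$-obstruction* for $h$ consists of continuous functions $g_0,g_1$ and a finitely supported distribution $\mathbb P$ on $\operatorname{dom}h$ such that

$$
\mathbb P(g_0+g_1>0)\ge\varepsilon,\qquad \mathbb E_{\mathbb P}[F_i]<\varepsilon\ \text{ for some certificate }F_i\text{ of }g_i\quad(i=0,1).
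$$

**Lemma 3.1.** *Let $f\in\mathcal F$ be superlinear and $T:\mathbb R^k\to\mathbb R^r$ affine. Suppose that $h=T\bar f-\min\bar f$ has an $\varepsilon$-obstruction $(g_0,g_1,\mathbb P)$. Put $G_i=g_i\circ T$ and $G_x=(1-x)G_0+xG_1$. Then there are $\rho>0$ and a nonempty set $O\subset\operatorname{ri}K$, open in $\operatorname{aff}K$, such that every nonempty $\mathcal U\subset O$ satisfies*

$$
\sup_{\mathbb Q\in\mathcal P(\mathcal U)}\mathbb Q(G_x>0)\ 
\begin{cases}<\varepsilon,& x\in\{0,1\},\\ >\varepsilon,& |x-\tfrac12|\le\rho.\end{cases} \tag{5}
$$

*If $g_0,g_1$ are affine, then $G_0,G_1$ can be replaced by affine functions with rational coefficients.*

*Proof.* Write $F_i=A_i+\lambda_ih$ and set $f_i=A_i\circ T+\lambda_i(f-\min\bar f)\in\mathcal F$. Since $f_i\ge F_i\circ T$, we have $f_i\ge0$ everywhere and $f_i\ge1$ on $\{G_i>0\}$.

Each atom $z$ of $\mathbb P$ is a limit of points $T\xi_j$ with $\xi_j\in\mathcal X$ and $f(\xi_j)-\min\bar f\to h(z)$. Replace the atoms by such points, and then give slightly more weight to one at which $G_0+G_1>0$. We obtain a finitely supported $\mathbb P_0$ on $\mathcal X$ with

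$$
\mathbb P_0(G_0+G_1>0)>\varepsilon,\qquad\mathbb E_{\mathbb P_0}[f_i]<\varepsilon. \tag{6}
$$

In the affine case, choose $s>0$ with $\mathbb P_0(G_0+G_1>2s)>\varepsilon$. Replace $G_i$ by a rational affine function within $s\kappa(1+\|\xi\|)$ of $G_i-s$, and replace $f_i$ by $f_i+\kappa f_*$. The new $f_i$ is at least $1$ wherever the new $G_i$ is positive, and (6) persists for small $\kappa>0$.

Let $B\subset\operatorname{ri}K$ be nonempty, bounded and open in $\operatorname{aff}K$, and put $O=(1-\omega)\mathbb E_{\mathbb P_0}[\Phi]+\omega B$. For small $\omega>0$ we have $\sup_O\hat f_i<\varepsilon$, and Markov's inequality gives the first line of (5). For each $y\in O$, the set $\mathcal P(\{y\})$ contains a distribution $(1-\omega)\mathbb P_0+\omega\mathbb P_1$. The second line of (5) then follows from (6) when $\omega$ and $\rho$ are small. $\square$

The next lemma is the core of the argument. Its idea is as follows. The small sublevel sets of $h$ are split by a vertical strip, and we follow the height of the segment that bridges the strip. If there were no obstruction, this height would lie above each of its chords, at some point, by a fixed margin. Only a constant function can do that.

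**Lemma 3.2.** *Let $h:\mathbb R^2\to[0,+\infty]$ be lsc and superlinear. Suppose that $N=\{h=0\}$ is a nonconvex subset of a line and that $h$ is finite at some point outside this line. Then, for every $\varepsilon\in(0,1)$, the function $h$ has an $\varepsilon$-obstruction with affine $g_0,g_1$.*

*Proof.* Choose affine coordinates $(t,u)$ in which $N\subset[0,1]\times\{0\}$, the points $e_0=(0,0)$ and $e_1=(1,0)$ belong to $N$, and $h$ is finite at a point with $u>0$. There are $t_0\in(0,1)$ and $\eta>0$ such that $|t-t_0|\ge2\eta$ on $N$.

Put $\omega=\varepsilon\eta/2$. By (4), for large $\lambda$ the functions

$$
F^+=\frac{t+\omega+\lambda h}{t_0+2\eta},\qquad F^-=\frac{1-t+\omega+\lambda h}{1-t_0+2\eta}
$$

are nonnegative, with $F^+\ge1$ on $\{t\ge t_0\}$ and $F^-\ge1$ on $\{t\le t_0\}$. For $F^+$, one applies (4) to the closed sets $\{t\le-\omega\}$ and $\{t_0\le t\le t_0+2\eta-\omega\}$. The case of $F^-$ is symmetric.

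The compact sets $B_\tau=\{h\le\tau\}$ decrease to $N$ as $\tau\downarrow0$. Fix $\tau_0>0$ such that

$$
\lambda\tau_0<\eta/2,\qquad B_{\tau_0}\subset\{-1<t<2,\ |t-t_0|>\eta\}.
$$

Let $\nu$ be a finitely supported distribution with $|\mathbb E_\nu[t]-t_0|\le\eta$ and $\mathbb E_\nu[h]\le\tau_0$. Put $\mathbb P^+=(1-\varepsilon)[e_0]+\varepsilon\nu$ and $\mathbb P^-=(1-\varepsilon)[e_1]+\varepsilon\nu$. Since $\omega+\varepsilon\lambda\tau_0<\varepsilon\eta$,

$$
\mathbb E_{\mathbb P^+}[F^+]<\varepsilon,\qquad\mathbb E_{\mathbb P^-}[F^-]<\varepsilon. \tag{7}
$$

For $0\le\tau\le\tau_0$ define

$$
H(\tau)=\max\{u:(t_0,u)\in\operatorname{conv}B_\tau\}.
$$

Then $H(0)=0$ and $H$ is nondecreasing. It is right continuous by compactness and Carathéodory's theorem. Since $0<t_0<1$, there is an affine function $\ell_\tau(t)$ with $\ell_\tau(t_0)=H(\tau)$ and $u\le\ell_\tau(t)$ on $B_\tau$. The point $(t_0,H(\tau))$ is a convex combination of points of $B_\tau$ on the graph of $\ell_\tau$. So this graph contains a point $z^-_\tau\in B_\tau$ with $t<t_0-\eta$ and a point $z_\tau^+\in B_\tau$ with $t>t_0+\eta$.

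Assume, for a contradiction, that $h$ has no $\varepsilon$-obstruction with affine $g_0,g_1$.

*Step 1. If a finitely supported $\nu$ is carried by the graph of an affine function $\ell(t)$, with $|\mathbb E_\nu[t]-t_0|\le\eta$ and $\mathbb E_\nu[h]\le\sigma<\tau_0$, then $\ell(t_0)\le H(\sigma)$.*

Otherwise, by right continuity, we may increase $\sigma$ so that $\mathbb E_\nu[h]<\sigma<\tau_0$ and still $\ell(t_0)>H(\sigma)$. Let $\kappa$ be the slope of $\ell_\sigma$ minus the slope of $\ell$, and put

$$
g_0=u-\ell_\sigma(t),\qquad g_1=\kappa(t-t_0).
$$

Then $g_0+g_1=u-\ell(t)+\ell(t_0)-H(\sigma)$ is positive at every atom of $\nu$. The function $h/\sigma$ is a certificate for $g_0$, and its expectation under both $\mathbb P^+$ and $\mathbb P^-$ is less than $\varepsilon$. If $\kappa\ge0$, then $F^+$ is a certificate for $g_1$, and $(g_0,g_1,\mathbb P^+)$ is an obstruction by (7). If $\kappa<0$, the same holds with $F^-$ and $\mathbb P^-$. This contradicts our assumption.

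*Step 2. For all $0\le\sigma<\tau\le\tau_0$ there is $\theta\in(0,1)$ with*

$$
H\big(\sigma+\theta(\tau-\sigma)\big)\ge H(\sigma)+\Big(\theta+\frac\eta3\Big)\big(H(\tau)-H(\sigma)\big). \tag{8}
$$

Put $\Delta=\ell_\tau-\ell_\sigma$, so that $\Delta(t_0)=H(\tau)-H(\sigma)\ge0$. Suppose first that $\Delta$ is nondecreasing. Let $t^-$ and $t^+$ be the abscissae of $z_\sigma^-$ and $z_\tau^+$, and let the graph of $\ell$ join these two points. Choose $\theta\in(0,1)$ with $(1-\theta)t^-+\theta t^+=t_0-\eta$.

The distribution $\nu=(1-\theta)[z_\sigma^-]+\theta[z_\tau^+]$ satisfies $\mathbb E_\nu[h]\le\sigma+\theta(\tau-\sigma)<\tau_0$. The affine function $\ell-\ell_\sigma$ vanishes at $t^-$ and equals $\Delta(t^+)\ge\Delta(t_0)$ at $t^+$. Since $t^+-t^-<3$,

$$
\ell(t_0)-H(\sigma)=\Big(\theta+\frac{\eta}{t^+-t^-}\Big)\Delta(t^+)\ge\Big(\theta+\frac\eta3\Big)\Delta(t_0).
$$

Step 1 now gives (8). If $\Delta$ is decreasing, use $\nu=\theta[z_\tau^-]+(1-\theta)[z_\sigma^+]$ with $\mathbb E_\nu[t]=t_0+\eta$ in the same way.

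*Step 3. $H$ vanishes on $[0,\tau_0]$.*

Letting $\sigma\uparrow\tau$ in (8) gives $H(\tau-)\ge H(\tau-)+\frac\eta3\big(H(\tau)-H(\tau-)\big)$. Thus $H$ is continuous.

Next we use a classical chord argument (see [10, Chapter III]). If $H$ fell below one of its chords, there would be $\sigma<\tau$ such that $H$ meets the chord at $\sigma$ and $\tau$ and lies strictly below it in between. This contradicts (8), so $H$ is concave.

If $H$ were not constant, it would have a right derivative $D\in(0,\infty)$ at some $\sigma\in(0,\tau_0)$. By concavity, the left side of (8) is at most $H(\sigma)+D\theta(\tau-\sigma)$. As $\theta<1$, we get

$$
D\ge\Big(1+\frac\eta3\Big)\frac{H(\tau)-H(\sigma)}{\tau-\sigma}.
$$

Letting $\tau\downarrow\sigma$ gives $D\ge(1+\eta/3)D$, which is impossible. Hence $H\equiv H(0)=0$.

*Step 4. Construction of an obstruction.*

A point of $B_{\tau_0}$ with $u>0$ could be joined to $e_0$ or $e_1$ by a segment crossing $\{t=t_0\}$ at positive height. So Step 3 implies $h>\tau_0$ on $\{u>0\}$. For each $M>0$, the set $\{u>0,\ h\le Mu\}$ is therefore contained in $\{u\ge\tau_0/M\}$, and it is compact. Thus $\lambda_0=\min_{u>0}h/u$ is attained, finite and positive.

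The function $h_1=h-\lambda_0u$ is nonnegative, lsc and superlinear. Its zero set is $N\cup N'$, where $N'$ is a nonempty compact subset of $\{u>0\}$. Let $z=(t_1,u_1)$ minimize $t/u$ on $N'$, and put $\psi=t-(t_1/u_1)u$. Then $\psi\ge0$ on $N\cup N'$, $\psi(e_0)=\psi(z)=0$ and $\psi(e_1)=1$. Choose $\theta\in(0,1)$ with $\theta h(z)<\tau_0$, and set

$$
\mathbb P=(1-\varepsilon)[e_0]+\varepsilon(1-\theta)[e_1]+\varepsilon\theta[z],\qquad g_0=\frac u{u_1},\qquad g_1=\psi-1+\frac\theta2.
$$

We have $g_0+g_1=\theta/2>0$ at $e_1$ and at $z$. The function $h/\tau_0$ is a certificate for $g_0$, with expectation $\varepsilon\theta h(z)/\tau_0<\varepsilon$. By (4) applied to $h_1$, for large $\lambda_1$ the function

$$
\frac{\psi+\varepsilon\theta/4+\lambda_1h_1}{1-\theta/2}
$$

is a certificate for $g_1$. Its expectation is $\varepsilon(1-3\theta/4)/(1-\theta/2)<\varepsilon$. So $(g_0,g_1,\mathbb P)$ is an obstruction, which is the desired contradiction. $\square$

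**Theorem 3.3.** *Suppose (C1) and (C2) hold and (W$_1$) fails. For every $\varepsilon\in(0,1)$ there are rational affine functions $G_0,G_1$, a number $\rho>0$ and a nonempty set $O\subset\operatorname{ri}K$, open in $\operatorname{aff}K$, such that (5) holds for every nonempty $\mathcal U\subset O$. In particular, for all such $\mathcal U$, DRCCP (1) with $\chi=[0,1]$ and $w_0(x)+w(x)^T\xi=G_x(\xi)$ has a nonconvex feasible set.*

*Proof.* Let $W(f)$ be a nonconvex subset of a line $\Lambda$. By (C1), there is an affine map $T=(t,u)$ such that $t$ is injective on $\Lambda$, $u$ vanishes on $\Lambda$, and $u$ does not vanish identically on $\mathcal X$. The function $h=T\bar f-\min\bar f$ has zero set $T(W(f))$ and satisfies the assumptions of Lemma 3.2. Now apply Lemma 3.1. $\square$

Theorems 2.3 and 3.3 together give the characterization.

**Corollary 3.4.** *Under (C1) and (C2), the following statements are equivalent:*

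(i) *(W$_1$) holds;*

(ii) *for some $\varepsilon\in(0,1)$, every problem (1) with $\mathcal U=\{y\}$, $y\in\operatorname{ri}K$, has a convex feasible set;*

(iii) *for every $\varepsilon\in(0,1)$ and every admissible $\mathcal U$, every problem (1) is equivalent to its worst case CVaR approximation and to (3).*

Under (W$_1$), any finite system of linear chance constraints is thus a convex program. In the opposite case we have the following result.

**Theorem 3.5.** *Under the assumptions of Theorem 3.3, fix $\varepsilon$ and a nonempty $\mathcal U\subset O$. It is strongly NP-hard to decide whether a system of rational linear inequalities and individual linear chance constraints over $\mathcal P(\mathcal U)$ is feasible.*

*Proof.* For each fixed $j\ge1$, it is NP-hard to distinguish the following two cases for a CNF formula with $2j+1$ literals per clause [2]: some assignment satisfies at least $j$ literals in every clause, or the formula is unsatisfiable.

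Fix $j$ with $j/(2j+1)\ge\frac12-\rho$. For each Boolean variable introduce $x_i\in[0,1]$ and the chance constraint for $G_{x_i}(\xi)\le0$. Give its two literals the values $x_i$ and $1-x_i$, and require the values in each clause to sum to at least $j$. All coefficients come from a fixed finite set.

In the first case the system has a binary solution, by (5). Conversely, every solution has $|x_i-\frac12|>\rho$ for all $i$. Each clause contains a literal of value at least $j/(2j+1)$, and this value must then exceed $\frac12$. Rounding gives a satisfying assignment. $\square$

**Remark 3.1.** Neither assumption can be dropped from Corollary 3.4. If $k=1$ and $\varepsilon<\frac12$, every linear chance constraint is convex, whatever the information. For (C2), take $\mathcal X=\mathbb R^k$, a known mean and $\mathbb P(\|\xi\|\le1)\ge1-\varepsilon/2$. A small distant mass can restore any mean, so the chance constraint is the convex constraint $w_0+\|w\|\le0$. However, the worst case CVaR is infinite for $w\neq0$.

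### 3.1. Examples.

We apply the criterion to three standard types of information, always under (C1).

**Example 3.1.** Let $\mathcal X$ be closed, $\phi(\xi)=\xi\xi^T$ and $C=\{0\}$. *Then (W$_1$) holds if and only if $\mathcal X$ is an affine subspace or a closed half-space of an affine subspace.* In particular, it fails for boxes, ellipsoids and orthants.

On the listed sets, a quadratic function that is bounded below is convex, so even (W$_k$) holds. Conversely, assume (W$_1$). Let $\Lambda$ be a line through two points of $\mathcal X$, let $t$ be the orthogonal coordinate along $\Lambda$, and put

$$
D(\tau)=\min\{\operatorname{dist}(\xi,\Lambda)^2:\ \xi\in\mathcal X,\ t(\xi)=\tau\}.
$$

By Lemma 2.1, $\tau^2+MD(\tau)$ is convex for all $M>0$. Hence $D$ is convex, and so is its zero set, which corresponds to $\Lambda\cap\mathcal X$. Thus $\mathcal X$ is convex.

If $\Lambda\cap\mathcal X$ were bounded, neither direction of $\Lambda$ would be a recession direction of $\mathcal X$. Then $|t|/(1+\operatorname{dist}(\cdot,\Lambda))$ would be bounded on $\mathcal X$, and $M\operatorname{dist}(\cdot,\Lambda)^2-t^2$ would be superlinear for large $M$. But $MD(\tau)-\tau^2$ is not convex, because $D$ vanishes on an interval. This contradicts Lemma 2.1.

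Therefore the recession cone $R$ of $\mathcal X$ satisfies $R\cup(-R)=\operatorname{span}(\mathcal X-\mathcal X)$. So $R$ is this subspace or half of it, and the assertion follows from $\mathcal X=\mathcal X+R$.

**Example 3.2.** Let $\mathcal X=\mathbb R^k$ and $C=\{0\}$, and let $\phi$ list the monomials of degree at most $d$, where $d\ge2$. If $d\le3$, the superlinear polynomials are convex quadratics, so (W$_k$) holds. If $d\ge4$, the well of $(\xi_1^2-1)^2+\xi_2^2+\dots+\xi_k^2$ consists of two points, so (W$_1$) fails.

**Example 3.3.** Let $\mathcal X$ be convex and compact, let $C=\{0\}$, and let $\phi$ consist of the indicators of nonempty closed convex sets $\mathcal X_j\subset\mathcal X$. This is the structure of the set $\mathcal P_2$ in [6]. Suppose that some $\mathcal X_j\ne\mathcal X$, and let the linear form $L$ strictly separate a point of $\mathcal X$ from $\mathcal X_j$. For $f=1-1_{\mathcal X_j}$, the function $L\bar f$ equals $0$ on $L\mathcal X_j$ and $1$ on the rest of the interval $L\mathcal X$. It is not convex, so (W$_1$) fails.

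For a numerical instance, take $\varepsilon=0.1$ and

$$
\mathcal X=[-1,4]\times[-0.01,4],\quad\mathcal X_1=[0,1]\times[0,2],\quad\mathbb E[\xi]=(0.19,\,0.084),\quad\mathbb P(\xi\in\mathcal X_1)\in[0.95,1].
$$

Consider the inequality $(1-x)\xi_1+x\xi_2\le1$. Its violation probability is at most $0.05$ for $x=0$. By Markov's inequality it is at most $0.094/1.01<0.1$ for $x=1$. However, the compatible distribution

$$
0.89\,[(0,0)]+0.07\,[(1,1.2)]+0.04\,[(3,0)]
$$

violates it with probability $0.11$ for $x=\frac12$. So the equivalence stated in [6, Theorem 3.1] does not hold in general. Its proof uses one multiplier for all the sets $\mathcal X_j$, which gives only a sufficient condition.

### 3.2. An application to the worst case VaR.

For a portfolio $x\in\mathbb R^k$ with returns $\xi$, define

$$
V(x)=\inf\big\{\gamma:\ \mathbb P(-x^T\xi\le\gamma)\ge1-\varepsilon\ \ \forall\,\mathbb P\in\mathcal P(\mathcal U)\big\}.
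$$

Assume (C1) and (C2), and fix $\varepsilon$. If (W$_1$) holds and $\mathcal U$ is admissible, then Lemma 2.2 gives

$$
V(x)=\delta^*(-x|Z)=\sup_{\mathbb P\in\mathcal P(\mathcal U)}\operatorname{CVaR}^{\mathbb P}_\varepsilon(-x^T\xi).
$$

If (W$_1$) fails, write $G_i=-x_i^T\xi-\gamma_i$ in Theorem 3.3. For every nonempty $\mathcal U\subset O$ we obtain

$$
V(x_0+x_1)>\gamma_0+\gamma_1\ge V(x_0)+V(x_1).
$$

Thus the worst case VaR is subadditive for all admissible data exactly when it equals the worst case CVaR for all admissible data.

## 4. Distributionally robust nonlinear chance constrained problem under general moments information.

We now turn to

$$
\min\ c^Tx\quad\text{s.t.}\quad\inf_{\mathbb P\in\mathcal P(\mathcal U)}\mathbb P\big(g(\xi,x)\le0\big)\ge1-\varepsilon,\quad x\in\chi. \tag{9}
$$

Let $\mathcal G_r$ be the class of functions $g$ that are convex in $x\in\chi$ and, for each $x$, are a finite concave function of $r$ linear forms of $\xi$. The forms may depend on $x$. Thus $\mathcal G_1$ contains the constraints in (1), and $\mathcal G_k$ consists of all finite functions that are concave in $\xi$ and convex in $x$.

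**Theorem 4.1.** *Suppose (C1) and (C2) hold, and let $1\le r\le k$ and $\varepsilon\in(0,1)$.*

(i) *If (W$_r$) holds, then for every $g\in\mathcal G_r$ and every admissible $\mathcal U$, problem (9) is equivalent to its worst case CVaR approximation and to the convex program*

$$
\min_{x,w,\beta}\ c^Tx\quad\text{s.t.}\quad\Psi(w,\beta)-g_*(w,x)\le0,\quad x\in\chi.
$$

(ii) *If (W$_r$) fails, there are $g\in\mathcal G_r$ with $\chi=[0,1]$ and a nonempty set $O\subset\operatorname{ri}K$, open in $\operatorname{aff}K$, such that (9) has a nonconvex feasible set for every nonempty $\mathcal U\subset O$.*

*Proof.* Part (i) follows from Lemma 2.2, since $-g_*(w,x)=\sup_\xi\{g(\xi,x)-w^T\xi\}$ is convex in $(w,x)$.

For (ii), Theorem 3.3 allows us to assume that (W$_1$) holds. Let $W(f)$ be a nonconvex well of dimension at most $r$, and let the linear map $L:\mathbb R^k\to\mathbb R^r$ be injective on its affine hull. Put $h=L\bar f-\min\bar f$. Then $N=\{h=0\}$ is compact and nonconvex. By Lemma 3.1, it suffices to find an $\varepsilon$-obstruction for $h$ with concave $g_0,g_1$.

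Choose a linear form $\psi$ with a unique minimizer $e$ on $N$. Almost every form has this property. Take $z_0\in\operatorname{conv}N\setminus N$ and put $s=\psi(z_0)$. For every linear form $p$ and every $\lambda\ge1$, Lemma 2.1 applied to $\lambda f+p\circ L$ shows that

$$
\sigma\mapsto\min\{\lambda h(z)+p(z):\psi(z)=\sigma\}
$$

is convex. Since $z_0\in\operatorname{conv}N$, there is $z_\lambda$ with $\psi(z_\lambda)=s$ and $\lambda h(z_\lambda)+p(z_\lambda)\le p(z_0)$. These points are bounded, and any cluster point $z$ as $\lambda\to\infty$ satisfies $z\in N$, $\psi(z)=s$ and $p(z)\le p(z_0)$.

As $p$ is arbitrary, $z_0\in\operatorname{conv}(N\cap\{\psi=s\})$. This slice of $N$ is therefore nonconvex. It contains distinct points $a,b$ with $[a,b]\cap N=\{a,b\}$.

Let $t$ be affine with $t(a)=-1$ and $t(b)=1$. For $R>0$ set

$$
g_0=\tfrac12-t-R\operatorname{dist}(\cdot,[a,b]),\qquad g_1=\tfrac12+t-R\operatorname{dist}(\cdot,[a,b]),
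$$

$$
\mathbb P=(1-\varepsilon)[e]+\tfrac\varepsilon2[a]+\tfrac\varepsilon2[b].
$$

Both functions are concave, and $g_0+g_1=1$ at $a$ and $b$.

It remains to find the certificates. For large $M$, the affine function $A=t-t(e)+\varepsilon/2+M(\psi-\psi(e))$ is positive on $N$, because $e$ is the only minimizer of $\psi$ there. Put $\kappa=A(b)-\frac12$. Since $A(b)=A(a)+2$, we have $\kappa>0$ and

$$
\mathbb E_{\mathbb P}[A]=(1-\varepsilon)\varepsilon/2+\varepsilon(A(b)-1)<\varepsilon\kappa.
$$

The compact sets $N\cap\{g_1\ge0\}\cap\{A\le\kappa\}$ decrease with $R$. A point common to all of them would be $a$ or $b$, but $g_1(a)<0$ and $A(b)>\kappa$. So they are empty for large $R$. The closed set $\{A\le0\}\cup\{g_1\ge0,\ A\le\kappa\}$ then misses $N$. By (4), $(A+\lambda h)/\kappa$ is a certificate for $g_1$ when $\lambda$ is large, and its expectation is less than $\varepsilon$. Exchanging $a$ and $b$ gives a certificate for $g_0$. $\square$

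For $r=k$, Lemma 2.1 makes the criterion especially simple. Under (C1) and (C2), all concave–convex chance constraints are convex for all admissible data if and only if $\bar f$ is convex for every superlinear $f\in\mathcal F$. In this sense, the convexity assumption on the moments in [8, 21] is necessary for nonlinear constraints.

**Example 4.1.** Consider the two cases left open in [6], with $g\in\mathcal G_k$. Under $\mathcal P_1$, the mean and covariance lie in convex compact sets $\mathcal U_\mu$ and $\mathcal U_\Sigma$. We assume that the matrices in $\mathcal U_\Sigma$ are positive definite. For fixed $(\mu,\Sigma)$, the set $Z$ is the ellipsoid of [13],

$$
Z=\{z:\ \varepsilon(z-\mu)(z-\mu)^T\preceq(1-\varepsilon)\Sigma\}.
$$

The union of these ellipsoids is convex and compact. By Lemma 2.2 and Fenchel duality, the chance constraint holds if and only if some $w$ satisfies

$$
\delta^*(w|\mathcal U_\mu)+\sqrt{\frac{1-\varepsilon}{\varepsilon}}\sqrt{\delta^*(ww^T|\mathcal U_\Sigma)}-g_*(w,x)\le0.
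$$

This formula can also be derived from [13, 23]. Under $\mathcal P_2$, Example 3.3 shows that no convex reformulation valid for all data exists, even for linear $g$.

**Example 4.2.** The conditions (W$_r$) are all different. For $1\le r<k$, take mean information only, and let $\mathcal X$ be the product of the unit sphere of $\mathbb R^{r+1}$ and the unit ball of $\mathbb R^{k-r-1}$. Each well is the product of a convex set with either a point or the whole sphere. Hence (W$_r$) holds and (W$_{r+1}$) fails.

## 5. Conclusions.

For information that includes the mean and satisfies (C1) and (C2), we have given a necessary and sufficient condition for individual chance constraints to be convex for all admissible data. The condition does not depend on the risk level. When it holds, the worst case CVaR approximation is exact. When it fails, nonconvexity occurs for an open set of data, and in the linear case systems of constraints are strongly NP-hard.

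Three questions remain open. First, the characterization concerns all data at once, and a structure that violates (W$_1$) may still give convex constraints for particular data. It would be useful to describe those data. Second, Theorem 3.5 uses many chance constraints in fixed dimension, and we have not classified the complexity of a single constraint in growing dimension. Third, Remark 3.1 shows that other sources of convexity appear without superlinear growth, so that case needs a different criterion.
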